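\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Steering Time of Order $1/\eps$ for Confined, Bracket-Generating Conservative Systems, with Application to Dubins Paths on a Rotating Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the time needed to steer a control-affine system with controls of size at most $\eps$ is studied. The motivating example is a Dubins vehicle with a large turning radius. If the drift preserves a volume on a closed manifold and the Lie algebra rank condition holds, controllability is classical, but its proof by recurrence gives no rate. Here, any two states are shown to be joined in time at most $C/\eps$, whatever the order of the brackets needed. Under a uniform strong rank condition, every arrival time beyond $C/\eps$ can be prescribed, and the drift may depend on time (with bounded derivatives) and have divergence up to $c\eps$. Noncompact state spaces are allowed if a nearly conserved quantity confines the motion. Both orders are optimal, and the bound fails for drifts that are merely recurrent. In the autonomous, volume-preserving, closed case, $\eps$ times the minimum time need not converge. It is shown to converge to an explicit distance on a graph if the drift has a nonconstant analytic first integral and is uniquely ergodic on the components of almost every level set. This gives the leading term, as the steering bound tends to zero, of the optimal Dubins path length on a sphere with Coriolis force, for every nonzero rotation rate and for fixed or free terminal orientation.
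\end{abstract}

\section{Introduction}

A fixed-wing aircraft cannot stop and can turn only slowly. Its standard model is the Dubins vehicle \cite{Dubins}, which moves at unit speed with geodesic curvature at most $U_{max}$. On a unit sphere, the tightest turn has radius $r = 1/\sqrt{1 + U_{max}^2}$. Finite lists of candidate optimal paths were obtained for $r = \frac{1}{\sqrt{2}}$ in \cite{monroy}, for $r \leq \frac{1}{2}$ in \cite{darbha}, and for $r \leq \frac{\sqrt{3}}{2}$ in \cite{kumar3D}. The problem with free terminal orientation was treated for $r \leq \frac{1}{2}$ in \cite{free1} and for $r \leq \frac{\sqrt{3}}{2}$ in \cite{free2}, where the rotating sphere is named as a further variant. As $U_{max} \to 0$, the number of segments and the worst-case length grow like $1/U_{max}$ \cite{BC, BM}.

These studies use the fact that the segments are circles, which is lost under a Coriolis force or a wind. The case of a large turning radius then becomes an instance of a general question: how long does it take to steer a conservative system with controls of size $\eps$? By the theorems of Lobry \cite{lobry} and Bonnard \cite{bonnard}, a system with a recurrent drift that satisfies the rank condition is controllable for every $\eps > 0$. Controllability of the Dubins vehicle on closed surfaces is shown in \cite{CS}, and a recent refinement of the general theorem is given in \cite{KS}. These results give no rate, and recurrence is not available when the drift depends on time or dissipates. For periodic drifts, averaging can be used \cite{BP, caillau}.

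The closest quantitative results concern fully actuated systems, in which the control can push in every direction. For these, Cardaliaguet, Nolen, and Souganidis \cite{CNS} and Burago, Ivanov, and Novikov \cite{BIN1, BIN2} combined incompressibility, or a small divergence, with the isoperimetric inequality. That idea is the starting point of the present study. A stochastic analogue with degenerate noise was obtained in \cite{BL}.

However, a vehicle is underactuated. In a direction that needs a bracket of $k$ control fields, it moves only by $O(\eps^k)$ in unit time, while the drift distorts the reachable set by an amount of order one. A steering time that grows like a higher power of $1/\eps$ might therefore be expected. The contributions of this article are as follows:
\begin{enumerate}
    \item Proving that the exponent is one for all confined, nearly volume-preserving systems under a uniform bracket condition, including time-dependent ones (Theorem~\ref{thm: main} and Corollary~\ref{cor: autonomous}).
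    \item For autonomous volume-preserving systems on closed manifolds, bounding the asymptotic constant by an isoperimetric integral over invariant sets, and identifying the limit when an analytic first integral has almost all of its level components uniquely ergodic (Theorem~\ref{thm: limit}).
    \item Deriving the leading term of the optimal path length on a sphere with Coriolis force as $U_{max} \to 0$ (Theorem~\ref{thm: sphere}).
    \item Showing that recurrence does not suffice for the bound, and that the limit does not exist in general (Propositions~\ref{prop: recurrence} and \ref{prop: no_limit}).
\end{enumerate}

\section{Model for a Weakly Actuated System and Bound on the Steering Time}

Let $\M$ be a connected Riemannian manifold of dimension $n$ with volume $\mu$; every smooth positive density arises in this way. Consider smooth vector fields $F_0, \ldots, F_m$ and the system
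\begin{align} \label{eq: system}
    \dot{x} = F_0 (t, x) + \sum_{i = 1}^m u_i F_i (t, x), \quad |u| \leq \eps \leq 1,
\end{align}
where $|u|$ is the Euclidean norm. The motion is confined by a smooth, compactly supported function $\phi \geq 0$ for which $D = \{\phi > 0\}$ is connected. On a closed manifold, one takes $\phi \equiv 1$. For a mechanical system, $\phi$ is a function of the energy.

On $\mathbb{R} \times \M$, let $Y_0 = \partial_t + F_0$ and $Y_i = F_i$ for $i \geq 1$. For a word $\alpha = (i_1, \ldots, i_k)$, let $Y_\alpha = [Y_{i_1}, [Y_{i_2}, \ldots, Y_{i_k}]]$. This field is tangent to $\M$ unless $\alpha = (0)$. Let $\mathcal{W}_\ell$ be the set of words of length at most $\ell$ other than $(0)$. The following assumptions are made:
\begin{itemize}
    \item[(A1)] The fields $F_i$, and each of their derivatives in $(t, x)$, are bounded on $\mathbb{R} \times D$.
    \item[(A2)] There are $\ell$ and $\lambda > 0$ such that $\sum_{\alpha \in \mathcal{W}_\ell} \langle Y_\alpha, \xi \rangle^2 \geq \lambda |\xi|^2$ for all $(t, x) \in \mathbb{R} \times D$ and $\xi \in T_x \M$.
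\end{itemize}
Assumption (A2) is the uniform form of the strong rank condition. The main result is the following.

\begin{theorem} \label{thm: main}
    Assume (A1) and (A2), and let $K \subset D$ be compact. There are $c, C > 0$, depending only on $\M, \phi, K, m, \ell, \lambda$, and the bounds in (A1), with the following property. Suppose that $0 < \eps \leq 1$ and
    \begin{align} \label{eq: conservative}
        |\dv F_0| + |F_0 \phi| \leq c \eps \quad \text{on } \mathbb{R} \times D.
    \end{align}
    Then, for all $x_0, x_f \in K$, $t_0 \in \mathbb{R}$, and $T \geq C/\eps$, there is a trajectory of \eqref{eq: system} in $D$ with $x (t_0) = x_0$ and $x (t_0 + T) = x_f$. Its control can be taken piecewise constant with values in $\{\pm \eps e_1, \ldots, \pm \eps e_m\}$.
\end{theorem}

Both orders are optimal. For $\dot{x} = -\beta x + u$ with $\beta \geq 0$, the travel from $0$ to $1$ takes time at least $1/\eps$, and it is impossible if $\beta \geq \eps$.

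In the proof, $t_0 = 0$. Constants have the dependence stated in the theorem, and they do not depend on $c \leq 1$, which is fixed last. Let $\Rc_t$ be the set reached from $x_0$ at time exactly $t > 0$, by trajectories in $D$ with controls of the stated type. The set $\Rc = \{(t, y) : y \in \Rc_t\}$ is $\sigma$-compact, and its indicator function is denoted by $f$. Derivatives are taken in the sense of distributions with respect to $dt \, d\mu$.

\begin{lemma} \label{lemma: variation}
    On $(0, \infty) \times D$, the derivative $\nu = Y_0 f$ is a nonnegative Radon measure, and $Y_i f$ is a measure with $|Y_i f| \leq \nu/\eps$ for $i \geq 1$. Moreover, for $\psi \in C_c^\infty (D)$, the function $V_\psi (t) = \int_{\Rc_t} \psi \, d\mu$ satisfies
    \begin{align} \label{eq: balance}
        dV_\psi = \int_D \psi (y) \, \nu (dt, dy) + \Big( \int_{\Rc_t} \dv (\psi F_0) \, d\mu \Big) dt.
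    \end{align}
\end{lemma}
\begin{proof}
    The set $\Rc$ is forward invariant under the local flow of $Z = Y_0 \pm \eps Y_i$. Hence, $f \circ e^{sZ} \geq f$ on each compact set for small $s \geq 0$, and so $Zf \geq 0$. A nonnegative distribution is a Radon measure. The half sum of these two measures is $\nu$, and their half difference is $\eps Y_i f$, which proves the first claim. Testing $\nu = Y_0 f$ with the product of $\psi$ and a function of $t$ gives \eqref{eq: balance}.
\end{proof}

Hence, if the volume of $\Rc_t$ grows slowly, then $f$ varies little along every $Y_i$. The next lemma converts this into information in all directions. For a function $g$ on $D$, define
\begin{align*}
    \Delta_\eta (g; K') = \int_{K'} \int_{B (y, \eta)} |g (y') - g (y)| \, d\mu (y') \, d\mu (y).
\end{align*}

\begin{lemma} \label{lemma: smoothing}
    For every compact $K' \subset D$, there are a compact $K'' \subset D$ and constants $\delta_0, c_0, C_0 > 0$ with the following property. Let $0 < \delta \leq \delta_0$ and $\eta = c_0 \delta^\ell$. Let $J$ be a bounded open interval, and let $J^*$ be its open $C_0 \delta$-neighborhood. If $g$ is a bounded Borel function on $J^* \times D$ such that $Y_0 g, \ldots, Y_m g$ are Radon measures, then
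    \begin{align*}
        \int_J \Delta_\eta (g (t, \cdot); K') \, dt \leq C_0 \delta \eta^n \sum_{i = 0}^m |Y_i g| (J^* \times K'').
    \end{align*}
\end{lemma}
The proof uses only (A1) and (A2), and it is deferred to Section~\ref{sect: proof_smoothing}. Together, the two lemmas give, for $J^* \subset (0, \infty)$,
\begin{align} \label{eq: key}
    \int_J \Delta_\eta (1_{\Rc_t}; K') \, dt \leq \frac{(m + 1) C_0 \delta \eta^n}{\eps} \, \nu (J^* \times K'').
\end{align}
Two stages are now considered, depending on the volume of the reachable set.

\subsection{Reachable sets of small volume}

Let $K_1 = \{\phi \geq \frac{1}{2} \min_K \phi\}$. By (A1) and \eqref{eq: conservative}, $\phi$ changes at a rate $O (\eps)$ along trajectories. Hence, there is $s_0 \in (0, 1]$ such that $\Rc_t \subset K_1$ for $t \leq s_0/\eps$.

\begin{lemma} \label{lemma: small}
    There is $c_1 > 0$ such that $\mu (\Rc_t) \geq c_1 (\eps t)^{n \ell}$ for almost every $t \in (0, s_0/\eps)$.
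\end{lemma}
\begin{proof}
    Apply \eqref{eq: balance} with $\psi = 1$ near $K_1$. On $(0, s_0/\eps)$, the function $e^{c \eps t} \mu (\Rc_t)$ then agrees almost everywhere with a nondecreasing right-continuous function $V$, and $dV \geq \nu (dt \times D)$. Furthermore, $V/e \leq \mu (\Rc_t) \leq V$ almost everywhere.

    By (A2), the fields $Y_0 \pm \eps Y_i$ are bracket generating on $\mathbb{R} \times D$. Krener's theorem \cite{krener} states that, for such a family, the set reached by piecewise constant controls within any positive time has nonempty interior. Hence, $V (t) > 0$ for all $t > 0$.

    Let $\gamma = 1/(n \ell)$, and use Lemma~\ref{lemma: smoothing} with $K' = K_1$. For a given $t$, set $\delta = C_1 V (t)^\gamma$ and $t' = t + 3 C_0 \delta$. It is claimed that, if $\delta \leq \delta_0$ and $t' < s_0/\eps$, then
    \begin{align} \label{eq: growth}
        V (t') \geq (1 + c_2 \eps) V (t).
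    \end{align}
    Small balls centered in $K_1$ satisfy $\mu (B (y, \eta)) \geq c_3 \eta^n$. Since $\eta^n = c_0^n C_1^{n \ell} V (t)$, the constant $C_1$ can be fixed so that $c_3 \eta^n = 4 V (t)$. If $V (t') \geq 2 V (t)$, the claim holds for any $c_2 \leq 1$. Otherwise, for almost every $\tau \in (t, t')$, at least half of each such ball lies outside $\Rc_\tau$. Therefore,
    \begin{align*}
        \Delta_\eta (1_{\Rc_\tau}; K_1) \geq \frac{c_3}{2} \eta^n \mu (\Rc_\tau) \geq \frac{c_3}{2e} \eta^n V (t).
    \end{align*}
    Let $J$ be the middle third of $J^* = (t, t')$. It has length $C_0 \delta$, so \eqref{eq: key} gives $\frac{c_3}{2e} V (t) \leq \frac{m + 1}{\eps} (V (t') - V (t))$. This proves \eqref{eq: growth}.

    Now, suppose that $V (t) \leq v := c_4 (\eps t)^{n \ell}$ for some $t < s_0/\eps$, where $c_4$ is so small that $C_1 c_4^\gamma \leq \delta_0$. Let $t_1 = t/2$ and $t_{j + 1} = t_j + 3 C_0 C_1 V (t_j)^\gamma$. If $t_j \leq t$, then \eqref{eq: growth} gives $V (t_i) \leq (1 + c_2 \eps)^{i - j} v$ for $i \leq j$. Summing the geometric series,
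    \begin{align*}
        t_{j + 1} - t_1 \leq \frac{3 C_0 C_1 v^\gamma}{1 - (1 + c_2 \eps)^{-\gamma}} \leq C_2 c_4^\gamma t \leq \frac{t}{2}
    \end{align*}
    for small $c_4$. By induction, $t_j \leq t$ for all $j$. Then $V (t) \geq (1 + c_2 \eps)^{j - 1} V (t_1)$ for all $j$, which is impossible. The lemma follows with $c_1 = c_4/e$.
\end{proof}

\subsection{Reachable sets of large volume}

Let $\psi$ be a smooth function of $\phi$, with values in $[0, 1]$, that equals one on $K_1$ and has compact support $K_2 \subset D$. Let $\bar{V} = \int \psi \, d\mu$.

\begin{lemma} \label{lemma: large}
    There are $\Lambda, c > 0$ such that \eqref{eq: conservative} implies $V_\psi (t) > \bar{V}/2$ for almost every $t \in (2\Lambda/\eps, 10\Lambda/\eps)$.
\end{lemma}
\begin{proof}
    Let $K' \subset D$ be the compact closure of a connected open neighborhood of $K_2$, and use Lemma~\ref{lemma: smoothing} with $\delta = \delta_0$. Cover $K_2$ by finitely many open balls in $K'$, of diameter less than $\eta/2$, whose union is connected. Any two of them are the ends of a chain $B_1, \ldots, B_k$ in which consecutive balls intersect. Integrating $|g (y_1) - g (y_k)| \leq \sum_i |g (y_i) - g (y_{i + 1})|$ over $B_1 \times \cdots \times B_k$ for $g = 1_{\Rc_t}$, and summing over the pairs of ends, gives
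    \begin{align*}
        V_\psi (\bar{V} - V_\psi) &\leq \mu (K_2 \cap \Rc_t) \, \mu (K_2 \setminus \Rc_t) \\
        &\leq C_3 \Delta_\eta (1_{\Rc_t}; K').
    \end{align*}
    Next, apply \eqref{eq: balance} to $\psi$, and to a second such function of $\phi$ that equals one on $K''$. By \eqref{eq: conservative},
    \begin{gather*}
        dV_\psi \geq -C_4 c \eps \, dt, \\
        \nu \big( (0, 3\Lambda/\eps) \times K'' \big) \leq \mu (D) + 3 C_4 c \Lambda.
    \end{gather*}
    For $\Lambda \geq \max (1, C_0 \delta_0)$ and $J = (\Lambda/\eps, 2\Lambda/\eps)$, \eqref{eq: key} now yields
    \begin{align} \label{eq: integrated}
        \int_J V_\psi (\bar{V} - V_\psi) \, dt \leq \frac{C_5 (1 + c \Lambda)}{\eps}.
    \end{align}

    Let $v_1 = c_1 (s_0/2)^{n \ell}$. Fix such a $\Lambda$ with $\Lambda > 16 C_5/(v_1 \bar{V})$. Then fix $c$ with $c \Lambda \leq 1$ and $10 C_4 c \Lambda \leq \min (v_1/2, \bar{V}/8)$. Outside a null set of times, $V_\psi$ can decrease by at most $\min (v_1/2, \bar{V}/8)$ during $(0, 10\Lambda/\eps)$. By Lemma~\ref{lemma: small}, $V_\psi \geq v_1/2$ almost everywhere on $J$. If also $V_\psi \leq 3\bar{V}/4$ almost everywhere on $J$, the left side of \eqref{eq: integrated} would be at least $\Lambda v_1 \bar{V}/(8 \eps) > 2 C_5/\eps$. Hence, $V_\psi$ exceeds $3\bar{V}/4$ on a subset of $J$ of positive measure, and it is at least $5\bar{V}/8$ almost everywhere on $(2\Lambda/\eps, 10\Lambda/\eps)$.
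\end{proof}

Let $5\Lambda/\eps \leq T \leq 10\Lambda/\eps$. The reversed fields $-F_i (T - t, x)$ satisfy the same assumptions with the same constants. By Lemma~\ref{lemma: large}, for almost every $t \in (2\Lambda/\eps, T - 2\Lambda/\eps)$, both $\Rc_t$ and the set of states at time $t$ from which $(T, x_f)$ is reachable carry more than half of the measure $\psi \, d\mu$. Hence, these sets intersect. A longer time interval can be divided into parts with lengths in $[5\Lambda/\eps, 10\Lambda/\eps]$, and the system is returned to $x_0$ on all parts but the last. Theorem~\ref{thm: main} is thus proved with $C = 5\Lambda$.

\subsection{Autonomous systems and Dubins vehicles in wind}

For autonomous fields, let $T_\eps (x, y)$ be the minimum time from $x$ to $y$ over measurable controls. It is lower semicontinuous, since the velocity sets are compact and convex. The \emph{rank condition} means that the Lie algebra generated by $F_0, \ldots, F_m$ spans every tangent space.

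\begin{corollary} \label{cor: autonomous}
    Let $\M$ be closed, let the fields be autonomous and satisfy the rank condition, and let $\dv F_0 = 0$. Then $T_\eps \leq C/\eps$ for all $\eps \leq 1$. Furthermore, for each $s > 0$, the volumes of $\{y : \eps T_\eps (x, y) \leq s\}$ and $\{y : \eps T_\eps (y, x) \leq s\}$ have a positive lower bound independent of $x$ and $\eps$.
\end{corollary}
\begin{proof}
    Add the control field $F_{m + 1} = F_0$. The enlarged system satisfies (A2) by compactness. Apply Theorem~\ref{thm: main} and Lemma~\ref{lemma: small} to it, and to its reversal, with the bound $\eps/2$. An arc with $u = \pm \frac{\eps}{2} e_{m + 1}$ is an arc of $F_0$, which the original system traverses in at most $3/2$ times the duration.
\end{proof}

\textbf{Remark:} The same device applies to $F_0 = F_E + \beta Z$, where $F_E$ is the Hamiltonian field of an energy $E$ and $Z$ is a fixed smooth field, such as friction. Suppose that $\{E \leq E_1\}$ is compact, $\{E < E_1\}$ is connected, and the rank condition holds on $\{E \leq E_1\}$ for $\beta = 0$. Take $\phi$ to be a function of $E$ with $D = \{E < E_1\}$. Then any two states with energy at most $E_0 < E_1$ are joined in time at most $C/\eps$, provided that $|\beta| \leq c \eps$.

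Next, consider a Dubins vehicle on a closed, connected, oriented surface. Its location is $\mathbf{X}$, its heading is $\mathbf{T}$, and $\mathbf{N}$ is the unit normal to its left. In a wind $\mathbf{W}$, and with an imposed turning rate $\kappa_0$, it obeys
\begin{align} \label{eq: wind}
    \dot{\mathbf{X}} = \mathbf{T} + \mathbf{W} (t, \mathbf{X}), \quad \nabla_t \mathbf{T} = \big( \kappa_0 (t, \mathbf{X}) + u \big) \mathbf{N}.
\end{align}

\begin{corollary} \label{cor: wind}
    Let $\mathbf{W}$, $\kappa_0$, and each of their derivatives be bounded. There are $c, C > 0$, depending only on the surface and these bounds, such that the following holds if $U_{max} \leq 1$ and $|\dv \mathbf{W}| \leq c U_{max}$. Every configuration is reached from every other at any prescribed time $T \geq C/U_{max}$, using only $u = \pm U_{max}$.
\end{corollary}
\begin{proof}
    On the unit tangent bundle, let $F_1$ generate the rotation of the heading, and let $\hat{\mathbf{T}}, \hat{\mathbf{N}}, \hat{\mathbf{W}}$ denote horizontal lifts. Then $F_0 = \hat{\mathbf{T}} + \hat{\mathbf{W}} + \kappa_0 F_1$, whose divergence for the Liouville measure is $\dv \mathbf{W}$. Since $F_1$ commutes with $\hat{\mathbf{W}}$ and $\kappa_0 F_1$, one has $[F_1, Y_0] = \hat{\mathbf{N}}$ and $[F_1, [F_1, Y_0]] = -\hat{\mathbf{T}}$. Hence, (A2) holds with $\ell = 3$, and Theorem~\ref{thm: main} applies.
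\end{proof}
It should be noted that the wind may be much faster than the vehicle. Moreover, since the arrival time can be prescribed, any target with a known motion can be met at time $C/U_{max}$, however fast it moves.

\section{Limit of the Rescaled Steering Time}

In this section, the assumptions of Corollary~\ref{cor: autonomous} are made, with $\mu (\M) = 1$. Let $\nabla_F g = (F_1 g, \ldots, F_m g)$. For $g \in L^1$, define
\begin{align*}
    \Var (g) = \sup \Big\{ \sum_{i = 1}^m \langle F_i g, a_i \rangle : a \in C^\infty (\M, \mathbb{R}^m), \ |a| \leq 1 \Big\}.
\end{align*}
This equals $\int |\nabla_F g| \, d\mu$ for smooth $g$, and it is lower semicontinuous in $L^1$.

Suppose that $\M$ is real analytic and that $H$ is a nonconstant analytic function with $F_0 H = 0$. Then $H$ has finitely many critical values, and its level sets are null. Collapsing each component of a level set to a point defines a projection $\Pi$ onto a finite graph $\Gamma$, the Reeb graph \cite{saeki}. Its vertices are the components that contain critical points, and each open edge is parameterized by $h = H$. Over an edge, write $d\mu = d\mu_h \, dh$, and define
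\begin{align} \label{eq: speed}
    b (h) = \frac{\int |\nabla_F H| \, d\mu_h}{\int d\mu_h}.
\end{align}
The function $b$ is continuous. It is positive, since otherwise all of $F_0, \ldots, F_m$ would be tangent to a hypersurface. Let $d_\Gamma$ be the distance on $\Gamma$ with length element $|dh|/b (h)$.

\begin{theorem} \label{thm: limit}
    Under the assumptions of Corollary~\ref{cor: autonomous}, the following statements hold.

    (a) Let $I : (0, 1) \to (0, \infty]$ be a Borel function such that $\Var (1_A) \geq I (\mu (A))$ for every set $A$ with $0 < \mu (A) < 1$ that is invariant under $F_0$ up to null sets. Then
    \begin{align*}
        \limsup_{\eps \to 0} \ \sup_{x, y} \ \eps T_\eps (x, y) \leq \int_0^1 \frac{dv}{I (v)}.
    \end{align*}
    In particular, $\sup T_\eps = o (1/\eps)$ if the drift is ergodic.

    (b) Suppose that $H$ is as above and that, for almost every $h$, the drift is uniquely ergodic on each component of $H^{-1} (h)$. Then $\eps T_\eps (x, y) \to d_\Gamma (\Pi x, \Pi y)$ uniformly in $x$ and $y$.
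\end{theorem}

No condition is imposed at resonant or critical levels. For diffusions with a fast drift, the analogous roles of the Reeb graph and of regular eigenfunctions are known from \cite{FW} and \cite{CKRZ}, respectively.

\subsection{Limits of value functions}

\begin{lemma} \label{lemma: compactness}
    Let $\eps_j \to 0$, $x_j, y_j \in \M$, and $w_j = \eps_j T_{\eps_j} (x_j, \cdot)$. Along a subsequence, $w_j$ converges in $L^1$ to a bounded function $w$ with $F_0 w = 0$, and the following statements hold.

    (i) Let $\sigma$, $a$, and $\chi$ be smooth, with $\sigma' \geq 0$, $|a| \leq 1$, $\chi \geq 0$, and $F_0 \chi = 0$. Then
    \begin{align} \label{eq: averaged}
        \sum_{i = 1}^m \langle F_i \sigma (w), a_i \chi \rangle \leq \int \sigma' (w) \chi \, d\mu.
    \end{align}

    (ii) For $s > 0$ and large $j$, there are $x_j', y_j'$ outside any given null set such that $T_{\eps_j} (x_j, x_j')$ and $T_{\eps_j} (y_j', y_j)$ are at most $s/\eps_j$, and
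    \begin{align*}
        \eps_j T_{\eps_j} (x_j, y_j) \leq w (y_j') - w (x_j') + 4s.
    \end{align*}
\end{lemma}
\begin{proof}
    The functions $w_j$ are uniformly bounded by Corollary~\ref{cor: autonomous}. The flow of $Z = F_0 + \eps_j \sum a_i F_i$ is admissible, so $\sigma (w_j) \circ e^{tZ} \leq \sigma (w_j + \eps_j t)$ for $t \geq 0$. Hence,
    \begin{align} \label{eq: subsolution}
        Z \sigma (w_j) \leq \eps_j \sigma' (w_j).
    \end{align}
    Take $\sigma$ to be the identity and $a = \pm e_i$. Then $\eps_j - F_0 w_j$ is a nonnegative measure that dominates $\eps_j |F_i w_j|$. Its mass is $\eps_j$, because $\dv F_0 = 0$. Therefore, $|F_0 w_j| (\M) \leq 2 \eps_j$ and $|F_i w_j| (\M) \leq 1$.

    Apply Lemma~\ref{lemma: smoothing} to the enlarged system of Corollary~\ref{cor: autonomous}. It shows that $w_j$ is within $O (\delta)$, in $L^1$, of its average over balls of radius $\eta$. These averages are equicontinuous in $j$. Hence, a subsequence converges, and its limit satisfies $F_0 w = 0$. When \eqref{eq: subsolution} is tested with $\chi$, the term containing $F_0$ vanishes. Dividing by $\eps_j$ and passing to the limit gives (i).

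    The volume of $\{|w_j - w| > s\}$ tends to zero. By Corollary~\ref{cor: autonomous}, the points $x_j'$ and $y_j'$ can be chosen outside this set. Then $w (x_j') \leq 2s$ and $w_j (y_j) \leq w (y_j') + 2s$, which gives (ii).
\end{proof}

To prove part (a) of Theorem~\ref{thm: limit}, it suffices by (ii) to bound the essential oscillation of $w$. Let $v (s) = \mu \{w \leq s\}$, and consider a point $s$ at which $v$ is differentiable and $0 < v (s) < 1$. Let $\sigma$ rise from zero to one on $[s, s + \eta]$, with slope at most $(1 + \eta)/\eta$. Using \eqref{eq: averaged} with $\chi = 1$, and letting $\eta \to 0$,
\begin{align*}
    I (v (s)) \leq \Var (1_{\{w \leq s\}}) \leq v' (s).
\end{align*}
Hence, the oscillation is at most the integral of $v'/I (v)$ over $\{0 < v < 1\}$. Since $v$ is monotone, this integral is at most $\int_0^1 dv/I (v)$. For an ergodic drift, one can take $I \equiv \infty$.

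\subsection{Lower bound}

The next lemma does not require the drift to preserve a volume.

\begin{lemma} \label{lemma: crossing}
    Let $\Sigma$ be a compact invariant set of $F_0$. Let $H$ be a smooth first integral near $\Sigma$, with values in a line or a circle. Suppose that the mean of $|\nabla_F H|$ is less than $b'$ for every invariant probability measure on $\Sigma$. Then there are a neighborhood $O$ of $\Sigma$ and $\tau > 0$ such that, for small $\eps$, $H$ changes by at most $\eps b' (T + \tau)$ along any trajectory of duration $T$ in $O$.
\end{lemma}
\begin{proof}
    For some $\tau$, the mean of $|\nabla_F H|$ is less than $b'$ over every drift arc of duration $\tau$ in $\Sigma$. Otherwise, a limit of the empirical measures of longer and longer arcs would violate the hypothesis. By continuity, the same bound holds for controlled arcs of duration $\tau$ that start near $\Sigma$, if $\eps$ is small. Since $|\dot{H}| \leq \eps |\nabla_F H|$, the claim follows by covering the trajectory with such arcs.
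\end{proof}

\begin{lemma} \label{lemma: lower}
    Suppose that, for almost every $h$ on each edge, $|\nabla_F H|$ has mean $b (h)$ for every invariant probability measure on the corresponding level component. Then $\Gamma$ has finite length, and $\eps T_\eps (x, y) \geq d_\Gamma (\Pi x, \Pi y) - o (1)$ uniformly in $x$ and $y$.
\end{lemma}
\begin{proof}
    Fix $\eta, \eta' > 0$. Measure lengths by $|dh|/(b + \eta)$, and call the resulting distance $d^\eta$; the total length of $\Gamma$ is then finite. Apply Lemma~\ref{lemma: crossing}, with $b' = b (h) + \eta/2$, to a level component that satisfies the hypothesis. Since $b$ is continuous, crossing any sufficiently short arc around $h$ takes time at least its length divided by $\eps$, minus a constant. By Vitali's covering theorem, there are finitely many disjoint closed arcs of this kind, each of length at most $\eta'$, whose complement has length at most $\eta'$.

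    Consider a trajectory from $x$ to $y$. Remove from $\Gamma$ the interiors of those arcs that contain neither $\Pi x$ nor $\Pi y$ and are never crossed from end to end. Every excursion into such an arc returns to its entry point, so $\Pi x$ and $\Pi y$ remain connected. Hence, the crossed arcs have total length at least $d^\eta (\Pi x, \Pi y) - 3 \eta'$. This gives $\eps T_\eps \geq d^\eta - 3 \eta' - O (\eps)$ uniformly.

    By Corollary~\ref{cor: autonomous}, $d^\eta \leq C$. Only finitely many simple paths join two points of $\Gamma$, so $d^\eta \uparrow d_\Gamma$ as $\eta \downarrow 0$, and $d_\Gamma \leq C$. Hence, no edge contains an arc of $d_\Gamma$-length $4C$, since its midpoint would be at distance $2C$ from its ends. The total length is therefore finite, and $d^\eta \to d_\Gamma$ uniformly.
\end{proof}

\subsection{Upper bound}

\begin{lemma} \label{lemma: upper}
    Under the hypothesis of Theorem~\ref{thm: limit}(b), every limit $w$ in Lemma~\ref{lemma: compactness} equals $W \circ \Pi$ almost everywhere, where $W$ is $1$-Lipschitz for $d_\Gamma$.
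\end{lemma}
\begin{proof}
    By ergodicity, $w = W (H)$ almost everywhere over each edge. In \eqref{eq: averaged}, let $\sigma$ be the identity, let $\chi$ be a function of $H$ supported over one edge, and let $a = \pm \nabla_F H/(|\nabla_F H|^2 + \eta^2)^{1/2}$. This gives
    \begin{align*}
        \pm W' (h) \int \frac{|\nabla_F H|^2 \, d\mu_h}{(|\nabla_F H|^2 + \eta^2)^{1/2}} \leq \int d\mu_h
    \end{align*}
    in the sense of distributions. Letting $\eta \to 0$ yields $|W'| \leq 1/b$. The edges have finite length by Lemma~\ref{lemma: lower}, so $W$ has a limit at each end of each edge. It remains to show that the limits at a vertex agree.

    Let $\Sigma$ be the level component of a vertex. Let $O$ be the connected open set formed by $\Sigma$ and the preimages of the adjacent open edges. By \eqref{eq: averaged}, $F_i w$ is a measure with $\int \chi \, d|F_i w| \leq \int \chi \, d\mu$. Taking functions $\chi$ of $H$ that concentrate on the level of $\Sigma$, which is a null set, gives $|F_i w| (\Sigma) = 0$.

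    Over each adjacent edge, let $\bar{w}$ be the limit of $W$ at the vertex. The function $g = w - \bar{w}$, extended by zero on $\Sigma$, is continuous on $O$. Its truncations $\sgn (g) (|g| - \eta)_+$ vanish near $\Sigma$ and are locally Lipschitz. Their derivatives along $F_i$ are bounded by $|\nabla_F H|/b (H)$, which is integrable by \eqref{eq: speed}. Hence, $F_i g \in L^1 (O)$ by dominated convergence.

    It follows that $F_i \bar{w} = F_i w - F_i g$ is a measure that gives no mass to $\Sigma$. It vanishes outside $\Sigma$, so it is zero. Also, $F_0 \bar{w} = 0$. Hence, all brackets of the fields annihilate $\bar{w}$, and $\bar{w}$ is constant on $O$ by the rank condition.
\end{proof}

In time $s/\eps$, the function $H$ changes by $O (s)$. Since $\Gamma$ has finite length, the distances $d_\Gamma (\Pi x_j, \Pi x_j')$ and $d_\Gamma (\Pi y_j, \Pi y_j')$ in Lemma~\ref{lemma: compactness}(ii) tend to zero with $s$, uniformly in $j$. By Lemma~\ref{lemma: upper}, every sequence therefore has a subsequence along which $\eps_j T_{\eps_j} (x_j, y_j) \leq d_\Gamma (\Pi x_j, \Pi y_j) + o (1)$. Together with Lemma~\ref{lemma: lower}, this proves Theorem~\ref{thm: limit}(b).

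\section{Dubins Vehicle on a Rotating Sphere}

Let the unit sphere rotate about a unit vector $\mathbf{e}$ at a rate $\Omega \geq 0$, and let the vehicle keep unit speed relative to the sphere. The Coriolis force is retained. The centrifugal force is taken to be balanced by gravity, as in the classical model of inertial motion \cite{paldor}. The lateral component of the Coriolis acceleration $-2 \Omega \, \mathbf{e} \times \mathbf{T}$ is $-2 \Omega \, \mathbf{e} \cdot \mathbf{X}$. Hence, the frame $\mathbf{R} = (\mathbf{X} \ \mathbf{T} \ \mathbf{N}) \in SO (3)$ satisfies
\begin{gather*}
    \dot{\mathbf{X}} = \mathbf{T}, \quad \dot{\mathbf{T}} = -\mathbf{X} + \kappa \mathbf{N}, \quad \dot{\mathbf{N}} = -\kappa \mathbf{T}, \\
    \kappa = u - 2 \Omega \, \mathbf{e} \cdot \mathbf{X}, \quad |u| \leq U_{max}.
\end{gather*}
This is \eqref{eq: wind} with $\mathbf{W} = 0$, so the drift preserves volume and the rank condition holds. For $\Omega = 0$, it is the model of \cite{darbha, free2}.

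Let $(z, p, q) = (\mathbf{e} \cdot \mathbf{X}, \mathbf{e} \cdot \mathbf{T}, \mathbf{e} \cdot \mathbf{N})$, which is a unit vector, and let $H = q - \Omega z^2$. Then
\begin{align} \label{eq: reduced}
    \dot{z} = p, \quad \dot{p} = -z + \kappa q, \quad \dot{q} = -\kappa p, \quad \dot{H} = -u p.
\end{align}
On the level $H = h$,
\begin{align*}
    p^2 = Q_h (z) := 1 - h^2 - (1 + 2 \Omega h) z^2 - \Omega^2 z^4.
\end{align*}
The frames with a given $(z, p, q)$ form a circle of rotations about $\mathbf{e}$. Hence, a point of $\Gamma$ is a value $h$ together with a component $[z_-, z_+]$ of $\{Q_h \geq 0\}$. For $\Omega \leq \frac{1}{2}$, $\Gamma$ is the segment $-1 \leq h \leq 1$. For $\Omega > \frac{1}{2}$, two more edges are attached at $h = -1$, one for each hemisphere, and they end at $h = -\Omega - \frac{1}{4 \Omega}$.

\begin{theorem} \label{thm: sphere}
    Fix $\Omega > 0$, and give $\Gamma$ the length element
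    \begin{align} \label{eq: length_element}
        \frac{|dh|}{z_+ - z_-} \int_{z_-}^{z_+} \frac{dz}{\sqrt{Q_h (z)}}.
    \end{align}
    As $U_{max} \to 0$, the optimal path from $\mathbf{R}_0$ to $\mathbf{R}_f$ has length
    \begin{align*}
        \frac{d_\Gamma (\Pi \mathbf{R}_0, \Pi \mathbf{R}_f) + o (1)}{U_{max}},
    \end{align*}
    uniformly in the two configurations. If only the final location $\mathbf{X}_f$ is specified, the same holds with $\Pi \mathbf{R}_f$ replaced by the set of points of $\Gamma$ for which $z_- \leq \mathbf{e} \cdot \mathbf{X}_f \leq z_+$.
\end{theorem}
\begin{proof}
    For $u = 0$, the equilibria of \eqref{eq: reduced} are the critical points of $H$. Hence, over an edge, the motion of $(z, p, q)$ is periodic, with period $2 \int_{z_-}^{z_+} dz/\sqrt{Q_h}$. The integral of $|\nabla_F H| = |p| = |\dot{z}|$ over a period is $2 (z_+ - z_-)$. Therefore, \eqref{eq: speed} gives \eqref{eq: length_element}. It remains to verify the hypothesis of Theorem~\ref{thm: limit}(b).

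    After one period, the frame has been rotated about $\mathbf{e}$ by an angle $\Theta (h)$. If $\Theta/2\pi$ is irrational, the drift on the level component is a suspension of an irrational rotation, and so it is uniquely ergodic. Over an edge, $q \neq \pm 1$. Hence, $\Theta$ is the change in the longitude of $\mathbf{N}$, whose rate is $\mathbf{e} \cdot (\mathbf{N} \times \dot{\mathbf{N}})/(1 - q^2) = \kappa z/(z^2 + p^2)$. Thus,
    \begin{align*}
        \Theta = -2 \Omega \oint \frac{z^2 \, dt}{z^2 + p^2} = -4 \Omega \int_{z_-}^{z_+} \frac{z^2 \, dz}{(z^2 + Q_h) \sqrt{Q_h}}.
    \end{align*}
    This function is analytic on each edge, so it suffices to show that it is not constant. There are three cases.
    \begin{itemize}
        \item For $\Omega < \frac{1}{2}$, the motion tends to a harmonic oscillation of frequency $\omega_\pm = \sqrt{1 \pm 2 \Omega}$ as $h \to \pm 1$. Since $\int_0^{2 \pi} d\theta/(1 + \omega^2 \tan^2 \theta) = 2 \pi/(1 + \omega)$, the limits of $\Theta$ are $-4 \pi \Omega/(\omega_\pm (1 + \omega_\pm))$. These are distinct.
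        \item For $\Omega = \frac{1}{2}$ and $h = -1 + \eta$, one has $Q_h \leq 2 \eta$ and $z_+ \sim (8 \eta)^{1/4}$. The part of the last integral over $[z_+/2, z_+]$ is at least a constant times $\eta^{-1/4}$. Hence, $\Theta \to -\infty$ as $\eta \to 0$.
        \item For $\Omega > \frac{1}{2}$, let $h \to -1$ along any of the three edges. Since $Q_{-1} = z^2 (2 \Omega - 1 - \Omega^2 z^2)$, the integrand tends to a function of order $1/|z|$ on at least one side of $z = 0$. By Fatou's lemma, $\Theta \to -\infty$.
    \end{itemize}
    The first claim now follows from Theorem~\ref{thm: limit}(b). Since the convergence is uniform, the second follows by minimizing over the terminal orientation.
\end{proof}

\textbf{Remark:} Without rotation, $|\dot{\mathbf{N}}| \leq U_{max}$, so only locations on the initial great circle are reached with length $o (1/U_{max})$. With any nonzero rotation, the whole band $z_- \leq z \leq z_+$ of the initial configuration is reached with such a length.

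\textbf{Remark:} Theorem~\ref{thm: limit}(a) is sharp for $\Omega = 0$. The invariant sets are then the sets $\{\mathbf{N} \in B\}$, and their variation is $\frac{2}{\pi} \cdot \frac{1}{4 \pi}$ times the perimeter of $B$. The spherical isoperimetric inequality gives $I (v) = \frac{2}{\pi} \sqrt{v (1 - v)}$, and hence the upper bound $\pi^2/2$. Lemma~\ref{lemma: lower} applies with $b (h) = \frac{2}{\pi} \sqrt{1 - h^2}$, and it gives the lower bound $\int_{-1}^1 dh/b = \pi^2/2$. This agrees with the transfer time in \cite{BM}.

\section{Two Counterexamples}

The drift in Bonnard's theorem needs only to be recurrent. The first example shows that this is not enough for Corollary~\ref{cor: autonomous}. In both examples, the control fields are the coordinate fields.

\begin{proposition} \label{prop: recurrence}
    There is a smooth drift on a two-dimensional torus, all of whose orbits are periodic or stationary, for which $\eps \sup T_\eps \to \infty$ as $\eps \to 0$.
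\end{proposition}
\begin{proof}
    Let $(x, y) \in \mathbb{R}/\mathbb{Z} \times \mathbb{R}/3\mathbb{Z}$. Choose smooth functions $\beta_k (x) \in [0, 1]$, $k \geq 1$, with disjoint supports and with $\beta_k = 1$ on an open interval $J_k$. Let $g_k = 2^{-k} + \beta_k/k$ and $\gamma_k = g_1 + \cdots + g_k \leq 2$, with $\gamma_0 = 0$. On the annulus $A_k = \{\gamma_{k - 1} (x) < y < \gamma_k (x)\}$, use the coordinates $x$ and $H_k = (y - \gamma_{k - 1})/g_k$. Over $J_k$, $|\nabla H_k| < k$.

    In these coordinates, let $Z_k = \chi (H_k) \sigma_k (x) \partial_x$. Here, $\chi \in C_c^\infty (0, 1)$ equals one on $[\frac{1}{3}, \frac{2}{3}]$. The function $\sigma_k > 0$ is chosen so small within $J_k$ that $|\nabla H_k|$ has mean less than $2k$ on every nonstationary orbit. Let $F_0 = \sum a_k Z_k$, where $a_k > 0$ decreases fast enough for the sum to be smooth.

    Apply Lemma~\ref{lemma: crossing} with $\Sigma = \{\frac{1}{3} \leq H_k \leq \frac{2}{3}\}$. It shows that crossing $A_k$ takes time at least $1/(6 k \eps) - \tau_k$ for small $\eps$. A path from $\{y = 0\}$ to $\{y = \gamma_k\}$ crosses either all $A_j$ with $j \leq k$ or all $A_j$ with $j > k$. Since the harmonic series diverges, $\liminf \eps \sup T_\eps \geq \sum_{j \leq k} 1/(6j)$ for every $k$.
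\end{proof}

The second example shows that convergence, as in Theorem~\ref{thm: limit}(b), needs some hypothesis on the drift.

\begin{proposition} \label{prop: no_limit}
    There is a smooth divergence-free drift on $(\mathbb{R}/\mathbb{Z})^3$ for which the minimum time from $(0, 0, 0)$ to $(0, 0, \frac{1}{2})$ satisfies $\liminf \eps T_\eps = 0 < \limsup \eps T_\eps$ as $\eps \to 0$.
\end{proposition}
\begin{proof}
    Choose smooth functions $\xi_k (y), \zeta_k (y) \in [0, 1]$ supported in $(2^{-k-1}, 2^{-k})$, with $\xi_k = 1$ on the support of $\zeta_k$ and with $\zeta_k (y_k) = 1$ for some $y_k$. Choose a smooth $g_k (x)$ with $g_k' (0) = k$ and $\int (|g_k'| + \|\zeta_k'\|_\infty |g_k|) \, dx < 1$. Let
    \begin{align*}
        F_0 = \sum_{k \geq 1} a_k Z_k, \quad Z_k = \xi_k (y) \partial_x + \zeta_k (y) g_k' (x) \partial_z,
    \end{align*}
    where the decreasing sequence $a_k > 0$ is chosen inductively.

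    The $k$th partial sum has the circle-valued first integral $H_k = z - \sum_{j \leq k} \zeta_j (y) g_j (x)$. If $y$ is in the support of $\zeta_j$ with $j \leq k$, then $x$ rotates uniformly; otherwise, $|\nabla H_k| = 1$. Hence, every invariant mean of $|\nabla H_k|$ is less than two. By Lemma~\ref{lemma: crossing}, there is $\eps_k \leq a_k$ such that, for this partial sum and the control bound $2 \eps_k$, the transfer takes time at least $1/(9 \eps_k)$. Choose the later coefficients so small that $F_0$ is smooth and $|\sum_{j > k} a_j Z_j| \leq \eps_k$. This tail can be regarded as a part of the control, so $\eps_k T_{\eps_k} \geq \frac{1}{9}$.

    On the other hand, for $\eps = 2 a_k$, the control can keep $x = 0$ while $y$ moves at speed $a_k$ from $0$ to $y_k$ and back. At $y = y_k$, one has $\dot{z} = k a_k$. A wait there of at most $1/(k a_k)$ makes the final value of $z$ equal to $\frac{1}{2}$. Hence, $\eps T_\eps \leq 4 y_k + 2/k$, which tends to zero.
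\end{proof}

\section{Proof for Lemma~\ref{lemma: smoothing}} \label{sect: proof_smoothing}

The argument uses commutators of flows, following H\"ormander \cite{hormander} and Lanconelli and Morbidelli \cite{LM}. It is given in full, since the constants must be uniform in the fields.

\begin{proof}
    By a finite covering, $K'$ can be assumed to lie in one chart inside $D$. For a word $\alpha$ of length $k$, define local diffeomorphisms $\Psi_\alpha (s_1, \ldots, s_k)$ of $\mathbb{R} \times D$ by $\Psi_{(i)} (s) = e^{s Y_i}$ and
    \begin{align*}
        \Psi_{(i, \alpha)} (s', s) = \Psi_\alpha (s)^{-1} \circ e^{-s' Y_i} \circ \Psi_\alpha (s) \circ e^{s' Y_i}.
    \end{align*}
    If $\alpha \neq (0)$, these maps preserve $t$. They are the identity when any parameter vanishes. Hence, writing $\zeta = (t, y)$,
    \begin{align*}
        \Psi_\alpha (s) \zeta = \zeta + s_1 \cdots s_k \, R_\alpha (s, \zeta),
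    \end{align*}
    where $R_\alpha$ is smooth and its derivatives are bounded by (A1). The derivative of $\Psi_{(i, \alpha)}$ in $s'$ at $s' = 0$ is $Y_i - \Psi_\alpha (s)^* Y_i$. By induction, this gives $R_\alpha (0, \cdot) = Y_\alpha$.

    For $\alpha \in \mathcal{W}_\ell$ of length $k$ and $|\theta| \leq 1$, let $\Phi_\alpha (\theta) = \Psi_\alpha (\theta \delta^{\ell - k + 1}, \delta, \ldots, \delta)$. For $A = (\alpha_1, \ldots, \alpha_n) \in \mathcal{W}_\ell^n$ and $a \in [-1, 1]^n$, let $E_{A, a} = \Phi_{\alpha_1} (a_1) \circ \cdots \circ \Phi_{\alpha_n} (a_n)$. Then $\partial_a E_{A, a} \zeta = O (\delta^\ell)$, and
    \begin{align*}
        E_{A, a} \zeta = \zeta + \delta^\ell \Big( \sum_{j = 1}^n a_j Y_{\alpha_j} (\zeta) + O (\delta) \Big).
    \end{align*}
    By (A2) and the Cauchy--Binet formula, for each $\zeta \in \mathbb{R} \times K'$ there is an $A$ for which $|\det (Y_{\alpha_1}, \ldots, Y_{\alpha_n})|$ at $\zeta$ is at least a fixed positive constant. For small $\delta_0$ and $c_0$, Brouwer's fixed point theorem then shows that the image of $a \mapsto E_{A, a} \zeta$ contains $\{t\} \times B (y, \eta)$. The Jacobian of this map is $O (\eta^n)$. By the area formula,
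    \begin{align} \label{eq: area}
    \begin{split}
        &\int_{B (y, \eta)} |g (t, y') - g (t, y)| \, d\mu (y') \\
        &\quad \leq C' \eta^n \sum_{A} \int_{[-1, 1]^n} |g (E_{A, a} \zeta) - g (\zeta)| \, da.
    \end{split}
    \end{align}

    Next, let $\chi$ be smooth, with $|\chi| \leq 1$ and compact support in an open set $S$. The derivative in $s$ of $\int \chi \, (g \circ e^{s Y_i}) \, dt \, d\mu$ is the integral, against the measure $Y_i g$, of $\chi \circ e^{-s Y_i}$ times a bounded Jacobian. Integrating in $s$ and taking the supremum over $\chi$ gives, for $|s| \leq \delta$,
    \begin{align} \label{eq: translation}
        \int_S |g \circ e^{s Y_i} - g| \, dt \, d\mu \leq C' \delta \, |Y_i g| (S'),
    \end{align}
    where $S'$ is the set swept by $S$ under the flow.

    Each $E_{A, a}$ is a composition of a bounded number of such flows, each for a time at most $\delta$ in absolute value. The partial compositions have Jacobians bounded above and below. For large $C_0$ and small $\delta_0$, they carry the product of $J$ and a neighborhood of $K'$ into $J^* \times K''$, where $K''$ is a fixed compact subset of $D$. By the triangle inequality and \eqref{eq: translation},
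    \begin{align*}
        \int_{J \times K'} |g \circ E_{A, a} - g| \, dt \, d\mu \leq C'' \delta \sum_{i = 0}^m |Y_i g| (J^* \times K'').
    \end{align*}
    Integrating \eqref{eq: area} over $J \times K'$, and enlarging $C_0$, completes the proof.
\end{proof}

\section{Conclusion}

In this paper, a confined, nearly volume-preserving system that satisfies (A1) and (A2) is shown to be steerable in every time beyond $C/\eps$ with controls of size $\eps$. For autonomous volume-preserving systems on closed manifolds, the usual rank condition suffices for a minimum time of at most $C/\eps$. The limit of the rescaled time is identified when an analytic first integral has almost all of its level components uniquely ergodic, which covers the Dubins vehicle on a sphere with Coriolis force. The constant $C$ is not computed. The result for the rotating sphere is asymptotic, and it does not give a list of candidate paths at a fixed turning radius. Whether the rescaled time converges for every analytic volume-preserving drift is left open.

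\end{document}
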